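# When Do Campaigns Emerge? Open-Loop Equilibria of a Dynamic Influence Maximization Game with Free Timing and a Minimum Ad Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic influence maximization games assume that advertising takes place in campaigns on given dates. We ask whether campaigns would appear if each player could time each ad to each individual separately. We keep the DeGroot dynamics, the normalized jump rule, and the total budgets, and replace the given dates by a minimum size for a single ad. Players maximize their time-averaged opinion shares. Each budget buys a whole number of minimum-size ads per individual, at least one per $T\le 1$ units of time. Let $\eta\in[0,1]$ be the cut imbalance of the network and $\Delta$ the largest weighted audience of an individual. We show that i) if $\eta^2\Delta T$ is below a constant independent of the network, then periodic, network-wide, untargeted campaigns with uniformly random starting dates form a steady-state open-loop equilibrium for any number of players, ii) under the same condition, this equilibrium is unique for two players on a connected network, and iii) it is not an equilibrium if $\eta^2\Delta T$ exceeds a second constant. We also give approximate equilibrium and synchronization bounds for finite horizons.

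## I. Introduction

Firms and political parties tend to advertise in bursts that reach many people at once. Online platforms do not require this. An advertiser can address different individuals on different days, spend at an almost constant total rate, and return more often to influential individuals. It is therefore natural to ask whether competition over a social network gives advertisers a reason to run campaigns.

In existing dynamic games of opinion influence, the campaign dates are part of the model. The games in [2], [3] have one or several campaigns with a normalized jump rule, and the equilibrium in [2] allocates the budget according to each individual's influence. The game in [4] has two fixed phases, the dates in [5] are random but exogenous, and [6] compares three prescribed spending patterns by simulation. Waves of advertising are derived in [7] for a single influencer. Pulsing by rival firms is studied in [8], [9] for aggregate markets, where the ads to different individuals cannot be staggered.

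Free timing has been studied in security games. In FlipIt [10], two players take over a resource at secretly chosen times, and periodic play with a random phase has a central role. Its extensions consider several resources that are independent [11] or coupled through the payoff [12]. Opinions differ from such resources because an ad converts an individual only partly, and its effect then spreads to others.

The closest work is that of Etesami [1], who computes open-loop equilibria of the multiplayer game with common, given campaign dates. We remove those dates and require only that each ad have a minimum size. There is no setup cost or discount that rewards simultaneous ads. Nevertheless, we prove that campaigns form an equilibrium when ads are frequent enough relative to the imbalance of the network. For two players on a connected network, they are then the only steady-state equilibrium. In that regime, players ignore differences in influence entirely. Addressing one individual more often than its neighbors forces their ads out of phase, and this costs more than targeting gains. A converse locates the threshold up to constant factors.

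We borrow the random phase from [10], the convexity argument for regular spacing from Hajek [13], and the backward random walk from voter model duality [14]. Lemma 4 adapts the Modica–Mortola argument [15]. To our knowledge, the synchronization, threshold, and uniqueness results are new.

Section II describes the game. Section III finds the optimal reply of one player to campaigning rivals, and Section IV treats the equilibria. Section V concludes, and Appendix I contains the auxiliary lemmas.

## II. Influence Maximization Game with Free Timing

There are $n\ge2$ individuals and $m\ge2$ players. The network has Laplacian $L=I-A$, where $A$ is a stochastic matrix and $A_{ik}$ is the weight that individual $i$ gives to individual $k$. The opinion of $i$ about player $j$ is $x_{ij}(t)$, and each row of the initial matrix $\boldsymbol x(0)$ is a probability vector.

Player $j$ has a budget $\beta_j$ and a minimum ad size $a_j>0$. A *schedule* $\boldsymbol b_j$ assigns an amount $b_{ij}(t)\in\{0\}\cup[a_j,\infty)$ to each individual $i$ and time $t\in[0,t_f)$, with total at most $\beta_j$. A nonzero amount is an *ad*. As in [1], opinions follow $\dot{\boldsymbol x}=-L\boldsymbol x$ between ads and jump according to

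$$x_{ij}(t^+)=\frac{x_{ij}(t)+b_{ij}(t)}{1+\sum_{\ell=1}^m b_{i\ell}(t)}. \tag{1}$$

The minimum size is not part of [1]. It keeps ads discrete, since splitting an ad into two consecutive halves strengthens it: $(1+b/2)^2>1+b$.

The payoff in the *finite-horizon game* is

$$U_j=\frac1{nt_f}\int_0^{t_f}\sum_{i=1}^n x_{ij}(t)\,dt .$$

In the *steady-state game*, the schedules are repeated with period $t_f$, and the payoff $\bar U_j$ is the corresponding long-run average. This limit exists by the mean ergodic theorem, because one period acts on the bounded state by an affine map. In both games the payoffs sum to one.

**Definition 1.** An *open-loop strategy* is a probability distribution over schedules. The players draw their schedules independently at time $0$. A profile is an *$\varepsilon$-equilibrium* if no player can raise its expected payoff by more than $\varepsilon$ by changing its strategy, and an *equilibrium* if this holds with $\varepsilon=0$.

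We assume that each $K_j:=\beta_j/(na_j)$ is a positive integer, and write $T_j=t_f/K_j$ and $T=\max_jT_j$. Thus player $j$ can afford one minimum-size ad per individual every $T_j$ units of time.

**Definition 2.** The *calendar* of player $j$ with phase $s\in[0,T_j)$ shows every individual an ad of size $a_j$ at the times $s,s+T_j,\dots,s+(K_j-1)T_j$. The *campaign strategy* $\sigma_j^*$ is the calendar with a uniformly random phase.

Let $q_j=1/(1+a_j)$ and $p_j=1-q_j$. Let $\varphi_j$ be the piecewise linear interpolation of $r\mapsto q_j^r$, $r=0,1,\dots$, and put $S_j(h)=\varphi_j(h/T_j)$. The equilibrium payoffs will be

$$v_j=\int_0^\infty\big(-S_j'(h)\big)\prod_{\ell\ne j}S_\ell(h)\,dh, \tag{2}$$

which sum to one.

We use three network parameters.

- The *largest audience* is $\Delta=\max_k\sum_iA_{ik}\ge1$.
- The *cut imbalance* $\eta\in[0,1]$ is the least number such that $|A(X,X^c)-A(X^c,X)|\le\eta\,\big(A(X,X^c)+A(X^c,X)\big)$ for all $X\subseteq[n]$, where $A(X,Y)=\sum_{i\in X,k\in Y}A_{ik}$. This quantifies cut balance [16], and $\eta=0$ exactly when $A$ is doubly stochastic.
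- The *connectivity* $\gamma$ is the second smallest Laplacian eigenvalue of the undirected graph with weights $(A_{ik}+A_{ki})/2$. We call the network connected if $\gamma>0$.

All constants $c,C,c_0,\dots$ are positive and depend only on $m$, the sizes $a_j$, and the ratios $T_j/T$. They do not depend on the network, its size, the horizon, or the initial opinions.

## III. Single-Player Optimal Strategy Against Campaigning Rivals

Fix a player $j$ and a schedule $\boldsymbol b_j$. In this section and in Appendix I, we drop the index from $a_j,p_j,q_j,\varphi_j,K_j$ and measure time in units of $\tau:=T_j$. We extend the schedule to the real line with period $K$, and write $\langle\cdot\rangle$ for the time average over one period.

We first measure how far the schedule is from a calendar. Suppose that individual $i$ receives $N_i$ ads per period, of total size $aKf_i$. The budget constraint reads $\frac1n\sum_if_i\le1$. With $\psi(x)=\min\{x^2,|x|\}$, define

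$$e_i=f_i-\frac{N_i}K\ge0,\qquad J_i=\frac1K\sum_g\psi(g-1),$$

where $g$ ranges over the lengths of the $N_i$ gaps between consecutive ads to $i$. Let $\theta_i(t)\in[0,1)$ be the elapsed fraction of the gap that contains $t$. If $N_i=0$, put $J_i=1$ and $\theta_i\equiv0$.

Let $R_i=e_i+J_i$ and $V_{ik}=\langle(\theta_i-\theta_k)^2\rangle$. The *irregularity* and the *phase dispersion* of the schedule are

$$R=\frac1n\sum_iR_i,\qquad V=\frac1{n^2}\sum_{i,k}V_{ik}.$$

We have $R=0$ exactly when each individual receives minimum-size ads at unit spacing, and $R=V=0$ exactly when the schedule is a calendar.

**Theorem 1.** *There are constants $c_0,c_1$ such that, if*

$$T\le1\quad\text{and}\quad\eta^2\Delta T\le c_0, \tag{3}$$

*then every schedule of every player $j$ satisfies*

$$\bar U_j(\boldsymbol b_j,\sigma^*_{-j})\le v_j-c_1\big(R+\gamma TV\big).$$

*Every calendar earns exactly $v_j$ against $\sigma^*_{-j}$.*

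*Proof.* A *lineage* from time $t$ starts at a uniformly random individual and runs backward in time. At each ring of a Poisson clock of rate $\tau$, it moves from its position $i$ to $k$ with probability $A_{ik}$. It *meets* an ad if it is at the recipient at the time of the ad. Each ad of size $b$ that it meets *succeeds* independently with probability $b/(1+b)$.

Let $Z$ be the lag from $t$ to the most recent successful ad of a rival, and let $\kappa$ be its density. Over the ads of player $j$ met during $(t-h,t]$, define

$$Q(t,h)=\prod\frac1{1+b},\qquad y(t,h)=\sum\frac ba .$$

By Lemma 1,

$$\bar U_j(\boldsymbol b_j,\sigma^*_{-j})=1-\int_0^\infty\kappa(h)\,\langle\mathbb E\,Q(t,h)\rangle\,dh. \tag{4}$$

For a calendar, $\langle\mathbb E\,Q(t,h)\rangle=\varphi(h)$, and integration by parts gives $1-\int\kappa\varphi=v_j$.

For a general schedule, let $\lambda_h(y)=\varphi(h)-pq^{\lfloor h\rfloor}(y-h)$, which is a supporting line of the convex function $\varphi$ at $h$. Then (4) gives $v_j-\bar U_j=D-G$, where

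$$D=\int_0^\infty\kappa(h)\,\big\langle\mathbb E[Q-\lambda_h(y)]\big\rangle\,dh,$$

$$G=\int_0^\infty\kappa(h)\,pq^{\lfloor h\rfloor}\big(\langle\mathbb E\,y\rangle-h\big)\,dh .$$

Here $D$ is the loss from uneven exposure along lineages, and $G$ is the gain from targeting. To compare them, put

$$V_A=\frac1n\sum_{i,k}A_{ik}V_{ik},\qquad W=\frac1n\sum_{i,k}A_{ik}|f_i-f_k| .$$

The definition of $\eta$ with $X=\{k\}$ shows that the column sums $d_k=\sum_iA_{ik}$ satisfy

$$|d_k-1|\le\eta(d_k+1)\le2\eta\Delta. \tag{5}$$

If $\eta\le1/2$, then (5) gives $\Delta\le3$. Otherwise (3) gives $\Delta T\le4c_0$. For $c_0\le3/4$, we therefore have $\Delta\tau\le3$ in both cases, and hence $\eta\Delta\tau\le\sqrt{3c_0}$. For small $c_0$, Lemmas 3 and 5 apply and yield

$$D\ge c\,(R+\tau V_A),\qquad G\le C\eta\tau W,$$

with $c$ and $C$ independent of $c_0$.

Next, sum Lemma 4 with weights $A_{ik}/n$ and take $\delta=\sqrt{\Delta\tau/3}\le1$. This gives

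$$\tau W\le8\delta\tau V_A+\frac{8\Delta\tau}{\delta}R\le14\sqrt{\Delta\tau}\,(R+\tau V_A).$$

Thus $D-G\ge(c-14C\sqrt{c_0})(R+\tau V_A)$, and we choose $c_0$ so that the first factor is at least $c/2$. Finally, the variational characterization of $\gamma$, applied to the vector $(\theta_i(t))_i$ at each time, gives $V_A\ge\gamma V$. Since $\tau/T$ is a constant, the result follows. ∎

## IV. Multiplayer Game with Free Timing

We now determine when campaigns form an equilibrium.

**Theorem 2.** *Let $T\le1$. There are constants $C_0,C$ for which the following hold.*

*i) If $\eta^2\Delta T\le c_0$, then $\sigma^*$ is an equilibrium of the steady-state game with payoffs (2), and a $CT/t_f$-equilibrium of the finite-horizon game.*

*ii) If $\Delta T\ge C_0$, and in particular if $\eta^2\Delta T\ge C_0$, then every player has a deviation from $\sigma^*$ that gains at least $1/n$ in the steady-state game and at least $1/n-CT/t_f$ in the finite-horizon game.*

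*Proof.* By Lemma 1, the two payoffs of a player who faces campaigning rivals differ by $O(T/t_f)$. It thus suffices to treat the steady-state game, where part i) follows from Theorem 1.

For part ii), we use the notation of Section III. Let $k$ have column sum $\Delta$, and fix a calendar of player $j$. By Lemma 1, its payoff is the probability that a lineage from a uniformly random time is *won* by $j$, meaning that its most recent successful ad belongs to $j$. There is an individual $i\ne k$ for which the probability of winning through an ad to $i$ is at most $1/(n-1)\le2/n$.

Cancel all ads to $i$ and double all ads to $k$. Couple the outcomes so that each remaining ad that succeeded before still succeeds. The wins that are lost have probability at most $2/n$.

Let $u$ be the lag to the latest campaign of $j$, which is uniform on $[0,1]$. A loss becomes a win whenever all of the following occur:

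- $u\ge1/2$, and the lineage is at $k$ at lag $u$;
- the ad there succeeds with size $2a$ but not with size $a$;
- $u<Z<u+1$.

Given $u\ge1/2$, lineages with exactly one ring reach $k$ with probability $\tau ue^{-\tau u}\Delta/n\ge\Delta\tau/(2en)$. The last two events are independent of each other and of the lineage. Their probabilities are bounded below by constants, using Lemma 1 for the third. The net gain is therefore at least $(c\Delta T-2)/n$, which is at least $1/n$ when $C_0$ is large. ∎

For two players, campaigns are also necessary.

**Theorem 3.** *Let $m=2$, let the network be connected, and assume (3).*

*i) The profile $\sigma^*$ is the unique equilibrium of the steady-state game.*

*ii) In every $\varepsilon$-equilibrium of the finite-horizon game, the random schedule of each player satisfies*

$$\mathbb E[R+\gamma TV]\le C(\varepsilon+T/t_f).$$

*Proof.* We begin with ii). Let $\varepsilon_0=O(T/t_f)$ be the error in Lemma 1, and let $\sigma$ be an $\varepsilon$-equilibrium. The payoffs sum to one, so Theorem 1 for player 2 gives $U_1(\sigma_1^*,\sigma_2)\ge v_1-\varepsilon_0$. The equilibrium conditions of the two players then give

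$$U_1(\sigma_1,\sigma_2^*)\ge U_1(\sigma_1,\sigma_2)-\varepsilon\ge v_1-\varepsilon_0-2\varepsilon .$$

Theorem 1 for player 1 yields $c_1\mathbb E[R+\gamma TV]\le2\varepsilon+2\varepsilon_0$. The argument for player 2 is symmetric.

For i), let $\sigma$ be a steady-state equilibrium. The same argument with $\varepsilon=\varepsilon_0=0$ shows that $\sigma_1$ is almost surely a calendar. As an equilibrium strategy in a constant-sum game of value $v_1$, it guarantees $v_1$ against every schedule. It remains to show that its phase is uniform.

A calendar erases the initial opinions, so the steady-state payoff is unchanged when both schedules are shifted by the same time. Every time shift of $\sigma_1$ therefore guarantees $v_1$, as does every mixture of such shifts. Convolve the phase law with any continuous density on the circle of length $T_1$. The resulting strategy guarantees $v_1$, and its phase has a continuous density $\mu$, which we extend periodically.

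We return to the original time units. Suppose that player 2 shows every individual an ad of size $a_2$ on each date of a $t_f$-periodic set, and let $N(t,t+h]$ count those dates in $(t,t+h]$. A successful ad of player 1 at time $t$ wins a lineage from $t+h$ exactly when all later ads on it fail. Hence

$$\bar U_1=\frac{p_1}{t_f}\int_0^\infty q_1^{\lfloor h/T_1\rfloor}\int_0^{t_f}\mu(t)\,q_2^{N(t,t+h]}\,dt\,dh. \tag{6}$$

On the calendars of player 2, this expression is continuous in the phase, is at least $v_1$, and has average $v_1$ by Theorem 1. Every calendar of player 2 therefore minimizes (6).

Choose $s$ that maximizes $\mu$. Take the calendar of player 2 through $s$, and move the date $s$ and its $t_f$-periodic copies by a small amount. Moving it forward removes it from windows that end near $s$ and adds it to windows that start near $s$. For $h\notin T_2\mathbb Z$, the inner integral in (6) thus has derivative $p_2q_2^{\lfloor h/T_2\rfloor}(\mu(s-h)-\mu(s))$. Its difference quotients are bounded by $2\max\mu$. Minimality and dominated convergence give

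$$\int_0^\infty q_1^{\lfloor h/T_1\rfloor}q_2^{\lfloor h/T_2\rfloor}\big(\mu(s-h)-\mu(s)\big)\,dh=0 .$$

The integrand is nonpositive, so $\mu$ is constant. Since every such smoothing of the phase law is uniform, the law itself is uniform. Thus $\sigma_1=\sigma_1^*$, and likewise $\sigma_2=\sigma_2^*$. ∎

Condition (3) holds on any fixed network once the budgets are scaled up enough, with their ratios, the minimum sizes, and the horizon held fixed. At the accuracy $\varepsilon=O(T/t_f)$ of Theorem 2, Theorem 3 bounds the expected phase dispersion by $O(1/(\gamma t_f))$. The network is what causes this synchronization. If $A=I$, drawing a separate uniform phase for each individual gives the same payoffs as $\sigma_j^*$ against any strategy, and so yields another equilibrium.

**Remark 1.** If $A$ is doubly stochastic, Theorems 1, 2(i), and 3 hold for all $T$, with constants that may also depend on $T$ when $T>1$. Indeed, the lineage is then uniform at every lag, so $G\le0$. The proof of Lemma 3 applies with $e^{-2T}$ in place of $e^{-2}$ and with $\Delta\tau\le T$.

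### A. A Numerical Example

The three-individual path in [1] is doubly stochastic and has budgets $\beta_1=3$ and $\beta_2=5$. Take $a_1=1/2$ and $a_2=5/6$, so that $K_1=K_2=2$. By Remark 1, each player runs two network-wide campaigns per period in the unique steady-state equilibrium. For equal periods, (2) gives

$$v_1=\frac{a_1+a_1a_2/2}{a_1+a_2+a_1a_2}=\frac{17}{42}\approx0.405 .$$

The same ads on common dates would give player 1 the steady-state share $3/8$.

To see the cost of staggering, take two individuals with $A_{12}=A_{21}=1$, and let $a_1=a_2=T_1=T_2=1$. Suppose that player 1 addresses the two individuals alternately, half a period apart, against $\sigma_2^*$. Let $s_r$ be the probability that none of its last $r$ ads succeeds on the lineage. The two-state chain that records whether the lineage meets each ad gives $s_0=1$, $s_1=3/4$, and

$$s_{r+2}=\tfrac34(1-e^{-1})s_{r+1}+\tfrac12e^{-1}s_r .$$

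By (4), player 1 earns

$$1-\sum_{r\ge0}2^{-r-3}(s_{2r}+2s_{2r+1}+s_{2r+2})\approx0.483,$$

whereas synchronizing the same ads earns $1/2$.

## V. Conclusions

We studied a dynamic influence maximization game in which every ad is timed separately, subject to a minimum size. For $T\le1$, synchronized untargeted campaigns form a steady-state equilibrium when $\eta^2\Delta T$ is small, and do not when it is large. In the first regime, the equilibrium is unique for two players on a connected network. We have not optimized the constants. Uniqueness for three or more players and the form of the equilibria above the threshold remain open.

## References

[1] S. R. Etesami, "Open-loop equilibrium strategies for dynamic influence maximization game over social networks," arXiv:2107.05138, 2021.

[2] V. S. Varma, I.-C. Morărescu, S. Lasaulce, and S. Martin, "Marketing resource allocation in duopolies over social networks," *IEEE Control Systems Letters*, vol. 2, no. 4, 2018.

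[3] V. S. Varma, S. Lasaulce, J. Mounthanyvong, and I.-C. Morărescu, "Allocating marketing resources over social networks: A long-term analysis," arXiv:2011.09268.

[4] S. Dhamal, W. Ben-Ameur, T. Chahed, and E. Altman, "A two phase investment game for competitive opinion dynamics in social networks," arXiv:1811.08291.

[5] M. Bastopcu, S. R. Etesami, and T. Başar, "Online and offline dynamic influence maximization games over social networks," arXiv:2309.14317.

[6] M. Nasim and N. Fay, "Competing influence in LLM populations: Budget timing and baseline drift," arXiv:2611.11867.

[7] S. Eshghi et al., "Spread, then target, and advertise in waves: Optimal budget allocation across advertising channels," arXiv:1702.03432.

[8] J. M. Villas-Boas, "Predicting advertising pulsing policies in an oligopoly: A model and empirical test," *Marketing Science*, vol. 12, 1993.

[9] M. Freimer and D. Horsky, "Periodic advertising pulsing in a competitive market," *Marketing Science*, vol. 31, 2012.

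[10] M. van Dijk, A. Juels, A. Oprea, and R. L. Rivest, "FlipIt: The game of 'stealthy takeover'," *Journal of Cryptology*, vol. 26, 2013.

[11] M. Zhang, Z. Zheng, and N. B. Shroff, "Defending against stealthy attacks on multiple nodes with limited resources: A game-theoretic analysis," arXiv:1508.01950.

[12] A. Laszka, G. Horváth, M. Félegyházi, and L. Buttyán, "FlipThem: Modeling targeted attacks with FlipIt for multiple resources," in *Decision and Game Theory for Security*, 2014.

[13] B. Hajek, "Extremal splittings of point processes," *Mathematics of Operations Research*, vol. 10, 1985.

[14] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Annals of Probability*, vol. 3, 1975.

[15] L. Modica and S. Mortola, "Un esempio di Γ-convergenza," *Bollettino dell'Unione Matematica Italiana B*, vol. 14, 1977.

[16] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

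## Appendix I

We prove the five lemmas used above, in the notation and time units of Section III. The first two express the payoff through lineages and bound it window by window.

**Lemma 1.** *Suppose that the rivals of $j$ use campaign strategies. Then $Z$ is independent of the lineage and of the outcomes of the ads of $j$, and*

$$\mathbb P(Z>h)=\prod_{\ell\ne j}S_\ell(\tau h).$$

*Its density is at least a constant $\kappa_0$ almost everywhere on $[0,2]$. The payoff $\bar U_j$ is the time-averaged probability that the most recent successful ad on the lineage belongs to $j$. Consequently, (4) holds. Moreover, $|U_j-\bar U_j|\le CT/t_f$.*

*Proof.* Fix all schedules. Follow a lineage backward from individual $i$ at time $t$. When it meets ads at $(k,t')$, assign it to player $\ell$ with probability $b_{k\ell}(t')/(1+\sum_{\ell'}b_{k\ell'}(t'))$, and otherwise continue. If it passes time $0$, assign it according to the initial opinions at its position. The transition matrix over a lag $s$ is $e^{-\tau Ls}$, and the assignment rule is (1). Induction over the ad times therefore shows that $x_{ij}(t)$ is the probability of assignment to $j$, whenever $t$ is not an ad time.

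With random phases, almost surely no two players advertise at the same time. The assignment is then decided by the most recent successful ad. Extend all schedules periodically to negative times. Every lineage meets every campaign of a rival $\ell$. The number of such campaigns in a window of length $h$ is one of the two integers adjacent to its mean $\tau h/T_\ell$. All of them thus fail with probability $S_\ell(\tau h)$, independently across rivals and of the lineage. This gives the law of $Z$. The bound on $\kappa$ holds because $S_\ell(\tau h)$ and the magnitude of its slope are bounded below by constants for $h\le2$.

Let $Z_j$ be the lag to the most recent successful ad of $j$. The extension to negative times matters only if $Z>t$, so

$$\Big|\frac1n\sum_i\mathbb E\,x_{ij}(t)-\mathbb P(Z_j<Z)\Big|\le\mathbb P(Z>t).$$

The probability $\mathbb P(Z_j<Z)=1-\int\kappa(h)\,\mathbb E\,Q(t,h)\,dh$ is periodic in $t$. Its long-run average gives (4). Averaging over $[0,K]$ gives $|U_j-\bar U_j|\le\mathbb EZ/K\le CT/t_f$. ∎

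**Lemma 2.** *Let $\chi=(y-1)_+$ for $h<1$, let $\chi=\mathbf 1\{y=0\}$ for $1\le h<2$, and let $\chi=0$ for $h\ge2$. On every lineage, $Q-\lambda_h(y)\ge p^2\chi$.*

*Proof.* We first show that $Q\ge\varphi(y)$. This is clear if $y=0$. Otherwise, write $y=r+z$ with an integer $r\ge1$ and $z\in[0,1)$. Since each ad has size at least $a$, at most $r$ ads are met. The arithmetic–geometric mean inequality gives

$$Q\ge\Big(1+\frac{ay}r\Big)^{-r}=q^r\Big(1+\frac{pz}r\Big)^{-r}\ge q^re^{-pz}\ge q^r(1-pz)=\varphi(y).$$

By convexity, $\varphi$ lies above each of $\lambda_h$, $\lambda_0$, and $\lambda_1$. The claim now follows from $\lambda_h=\lambda_{\lfloor h\rfloor}$ and $\lambda_1(y)-\lambda_0(y)=p^2(y-1)$. ∎

Next, lineages that stay at one individual detect irregular spacing, and lineages that move once detect phase differences.

**Lemma 3.** *If $\tau\le1$ and $\Delta\tau\le3$, then $D\ge c\,(R+\tau V_A)$.*

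*Proof.* Let $I_i=\int_0^2\langle\chi\rangle\,dh$ for the path that stays at $i$. For the path that is at $i$ during $(u,u+x']$ and at $k$ during $(u-x,u]$, put $h=x+x'$ and

$$I_{ik}=\Big\langle\iint_{x,x'\ge0}\chi\,dx\,dx'\Big\rangle,$$

where the average is over $u$.

In a window of length $h\le2$, the clock does not ring with probability at least $e^{-2}$. It rings exactly once, at time $u$, and sends the lineage from $i$ to $k$ with density at least $\tau e^{-2}A_{ik}$. Lemmas 1 and 2 therefore give

$$D\ge\frac{\kappa_0p^2}{e^2}\Big(\frac1n\sum_iI_i+\frac\tau n\sum_{i,k}A_{ik}I_{ik}\Big). \tag{7}$$

*Paths that stay.* If $N_i=0$, then $I_i=R_i=1$. Suppose that $N_i\ge1$. For $h<1$, the quantity $(y-1)_+$ is the sum of $b/a-1$ over the ads in the window, plus the number of gaps contained in it. For $1\le h<2$, the empty windows inside a gap of length $g$ have measure $(g-h)_+$. Integrating gives

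$$I_i=\frac{e_i}2+\frac1K\sum_g\Big(\frac{(1-g)_+^2}2+\int_1^2(g-h)_+\,dh\Big)\ge\frac{R_i}2. \tag{8}$$

*Paths that move.* Let $\alpha_k(u)$ be the time since the last ad to $k$, and let $\rho_i(u)$ be the time until the next ad to $i$, both truncated at $1$. Put $w=\alpha_k+\rho_i-1$.

If $w<0$, the path meets at least two ads on the triangle $x>\alpha_k$, $x'>\rho_i$, $x+x'<1$. If $w>0$, it meets no ad on the triangle $x<\alpha_k$, $x'<\rho_i$, $x+x'\ge1$. In each case, the triangle lies in the nonnegative quadrant, has area $w^2/2$, and has $\chi\ge1$ on it. Thus $I_{ik}\ge\langle w^2\rangle/2$.

Let $\xi_i=\min\{|g-1|,1\}$ on a gap of $i$ of length $g$, and let $\xi_i=1$ if $N_i=0$. Both $|\theta_i-\alpha_i|$ and $|1-\theta_i-\rho_i|$ are at most $\xi_i$. Also $\langle\xi_i^2\rangle\le2J_i$, since $g\min\{|g-1|,1\}^2\le2\psi(g-1)$. The identity

$$\theta_k-\theta_i=w+(\theta_k-\alpha_k)+(1-\theta_i-\rho_i)$$

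then gives $V_{ik}\le6(I_{ik}+J_i+J_k)$.

Summing with weights $\tau A_{ik}/n$ and using $(1+\Delta)\tau\le6$, we obtain

$$\tau V_A\le\frac{6\tau}n\sum_{i,k}A_{ik}I_{ik}+36R .$$

Together with (8), this shows that $R+\tau V_A$ is at most $74$ times the expression in parentheses in (7). ∎

The last two lemmas control targeting. Individuals who receive different numbers of ads must pass out of phase or have irregular gaps, and the resulting bound is linear in the difference.

**Lemma 4.** *For all $i,k$ and $0<\delta\le1$,*

$$|f_i-f_k|\le8\delta V_{ik}+\frac4\delta(R_i+R_k).$$

*Proof.* Let $\Theta_i$ be a continuous lift of $\theta_i$ from the circle $\mathbb R/\mathbb Z$ to $\mathbb R$. It has slope $1/g$ on a gap of length $g$ and increases by $N_i$ per period. We have

$$g\,\psi(1/g-1)=\min\{(1-g)^2/g,\ |1-g|\}\le2\psi(g-1),$$

as is seen by treating $g\ge1/2$ and $g<1/2$ separately. Hence $\langle\psi(\dot\Theta_i-1)\rangle\le2J_i$, and this also holds when $N_i=0$.

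Let $\|x\|$ be the distance from $x$ to the nearest integer. The function $F(x)=4\int_0^x\|u\|\,du$ satisfies $F(x+1)=F(x)+1$. Thus $F(\Theta_i-\Theta_k)$ changes by exactly $N_i-N_k$ over one period, and

$$\frac{|N_i-N_k|}K\le4\Big\langle\|\Theta_i-\Theta_k\|\big(|\dot\Theta_i-1|+|\dot\Theta_k-1|\big)\Big\rangle .$$

For $0\le z\le1/2$, we have $z|x|\le\delta z^2+\psi(x)/(2\delta)$. This follows from the arithmetic–geometric mean inequality if $|x|\le1$, and from $z\le1/2$ otherwise. Since $\|\Theta_i-\Theta_k\|\le|\theta_i-\theta_k|$, the right side above is at most $8\delta V_{ik}+4(J_i+J_k)/\delta$. Finally, $|f_i-f_k|\le|N_i-N_k|/K+e_i+e_k$. ∎

**Lemma 5.** *If $\Delta\tau\le3$ and $4\eta\Delta\tau\le\ln(1+a)$, then $G\le C\eta\tau W$.*

*Proof.* The law of the lineage at lag $s$ is the row vector $\nu(s)=\frac1n\mathbf 1'e^{-\tau Ls}$. An ad to $i$ at lag $s$ is met with probability $\nu_i(s)$, so

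$$\langle\mathbb E\,y(t,h)\rangle=\int_0^h\nu(s)f\,ds .$$

We have $\dot\nu=\frac\tau n(\mathbf 1'A-\mathbf 1')e^{-\tau Ls}$, and the matrix exponential is nonnegative. By (5), $|\dot\nu_i|\le2\eta\Delta\tau\,\nu_i$. It follows that

$$|n\nu_i(s)-1|\le e^{2\eta\Delta\tau s}-1\le6\eta s\,q^{-s/2}.$$

Apply the definition of $\eta$ to the level sets $\{i:f_i>u\}$ and integrate over $u$. This gives $\frac1n\sum_{i,k}A_{ik}(f_k-f_i)\le\eta W$. Therefore

$$\frac d{ds}\nu(s)f=\tau\sum_{i,k}\nu_i(s)A_{ik}(f_k-f_i)\le\eta\tau W\big(1+6s\,q^{-s/2}\big).$$

The budget constraint says that $\nu(0)f\le1$. Integrating twice, we get

$$\langle\mathbb E\,y(t,h)\rangle-h\le\eta\tau W\,h^2\big(1+6h\,q^{-h/2}\big).$$

The function $pq^{\lfloor h\rfloor}h^2(1+6hq^{-h/2})$ is bounded on $[0,\infty)$ by a constant that depends only on $a$. Since $\kappa$ is a probability density, $G\le C\eta\tau W$. ∎
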